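# CORES: Append-Only Adapter Consolidation with $\tilde O(k^{3/2})$ Atoms, and Why a Smaller Exponent Would Prove $\omega>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can rule out forgetting by storing its adapters over rank-one atoms that are appended but never modified. We ask how many atoms this costs compared with consolidating all tasks in hindsight. Suppose that a one-shot representation, with left-orthonormal shared atoms and private residuals outside their column space, has size $k$. The standard lifelong-learning argument gives $k^2$ atoms online. We introduce CORES, a deterministic learner that stores every adapter exactly with $O(k^{3/2}\log k)$ atoms, for any task order, number of tasks and layer size. We also prove that every append-only learner needs $k^{3/\omega-o(1)}\ge k^{4/3-o(1)}$ atoms, where $\omega$ is the exponent of matrix multiplication. Freezing therefore has a polynomial price, and our exponent $3/2$ is optimal if $\omega=2$. Finally, for rank-$r$ adapters and unrestricted one-shot dictionaries, the optimal competitive ratio is exactly $r$, which is attained by storing separate LoRAs for linearly independent tasks. This last lower bound degrades only by a constant factor under constant relative error.

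## 1 Introduction and Background

Low-rank adapters (Hu et al., 2022) are cheap individually, but their total size grows with every task. A shared basis can remove the redundancy. Recomputing and truncating that basis, as in Share (Kaushik et al., 2026), changes the tasks already stored. COLORS (Anonymous, 2026) avoids this drift by making its basis of rank-one atoms *append-only*, and it comes empirically close to a one-shot optimum that sees all adapters in advance.

The theory of COLORS covers retention and the accuracy of each new task. It leaves open the question on which the storage savings depend: *can a basis that is never revised stay nearly as small as the best basis in hindsight?*

For dense basis matrices the answer is immediate, since one can append each adapter that leaves the current span. With rank-one atoms the same rule may be triggered $k$ times, at a cost of up to $k$ atoms each. To our knowledge, neither a subquadratic guarantee for exact storage nor a polynomial separation from the one-shot size was known.[^1]

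We prove both. The upper bound uses a symmetry that every hidden shared atom must satisfy with respect to every observed adapter. An argument adapted from additive combinatorics shows that, once enough tasks share a column space, all matrices with this symmetry lie in a small subspace. The learner can then cover every candidate atom without deciding which are the true ones. The lower bound turns any fast matrix multiplication algorithm into a stream that compresses well only in hindsight.

[^1]: Appendix B discusses earlier work and the ideas we borrow.

## 2 Method: CORES

We consider one layer, with adapters $D_1,D_2,\ldots\in\mathbb R^{o\times i}$ arriving in sequence. CORES (Consolidation Of Rank-one Elements by Symmetry) has three parts. It finds a subspace of tasks whose columns overlap heavily, covers the atoms compatible with that subspace, and waits for the subspace to grow before covering them again.

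### 2.1 Append-Only Representation and the One-Shot Benchmark

An *atom* is a rank-one matrix. After seeing $D_t$, an *append-only learner* may append atoms to its dictionary. It must then write $D_t$ as a linear combination of the atoms it holds. Atoms and stored coefficients never change, so there is no forgetting. The cost is the final number $m$ of atoms, including those used by only one task. The learner's atoms need not be orthogonal.

The benchmark sees the whole stream and writes

$$D_t=\sum_{j=1}^{c}\gamma_{t,j}\,u_jv_j^\top+R_t,\qquad \langle u_j,u_l\rangle=\delta_{jl},\qquad u_j^\top R_t=0. \tag{1}$$

The *one-shot size* $k$ is the minimum of $c+\sum_t\operatorname{rank}R_t$ over all such representations. Every finite stream has one, since $c=0$ is allowed.

Orthonormal left vectors are what the consolidation step of COLORS produces. The right vectors, the coefficients and the overlaps between residuals are unrestricted. The condition $u_j^\top R_t=0$ is stronger than the Frobenius orthogonality that COLORS imposes between residuals and atoms. Transposing all matrices gives the same results for orthonormal right vectors.

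### 2.2 Candidate Atoms and Cores

Let $L_t=\operatorname{span}\{D_1,\dots,D_t\}$. For a space $Z$ of matrices, let $\operatorname{col}Z$ be the span of all their columns, and put $y(Z)=\dim\operatorname{col}Z$. Equation (1) implies

$$\dim L_t\le k,\qquad y(L_t)\le k,\qquad D^\top u_j\in\mathbb Rv_j\quad\text{for all }D\in L_t. \tag{2}$$

For $Z\subseteq L_t$, define the *candidate space*

$$H(Z)=\{A:\ \operatorname{col}A\subseteq\operatorname{col}Z,\ \ A^\top D\text{ is symmetric for all }D\in Z\}.$$

Let $P$ be the orthogonal projector onto $\operatorname{col}Z$. For $D\in Z$, the matrix $(Pu_jv_j^\top)^\top D=v_ju_j^\top D$ is a multiple of $v_jv_j^\top$. Hence

$$Pu_jv_j^\top\in H(Z)\quad\text{for every }j. \tag{3}$$

Appending a maximal independent family of rank-one matrices in $H(Z)$ therefore covers the projected shared part of every task, including tasks that have not arrived.

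To make this affordable, fix a *level* $\kappa>0$. The *$\kappa$-core* of $L_t$ is the largest subspace $Z\subseteq L_t$ maximizing $\kappa\dim Z-y(Z)$. It has two properties:

- At most $k/\kappa$ tasks arrive outside the sum of the updated core and the span of earlier tasks (Proposition S1).
- Its candidate space has dimension at most $\kappa k$ (Proposition S2).

### 2.3 Lazy Consolidation

CORES keeps a core at each dyadic level $\kappa<\sqrt k$. It covers the candidate atoms again only when the core has gained more than $\kappa\sqrt k$ column dimensions. This happens at most $\sqrt k/\kappa$ times, at a cost of $O(\kappa k)$ each.

Between these refreshes, a task handled by level $\kappa$ needs a correction of rank at most $\kappa\sqrt k$. Only $O(k/\kappa)$ tasks need a level that high. Both costs thus total $O(k^{3/2})$ per level.

**Theorem A (Subquadratic consolidation).** *On every stream of one-shot size $k\ge1$, and without knowing $k$, CORES stores all adapters exactly using at most $5k^{3/2}(\log_2k+7)$ atoms.*

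## 3 Can Any Learner Do Better? A Lower-Bound Analysis

The bounds in this section allow randomization, unlimited computation and access to all earlier adapters. The proofs are in Appendix D.

### 3.1 Freezing and Matrix Multiplication

Let $\mathrm R(a,b,c)$ be the real tensor rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix. The exponent $\omega$ is defined by $\mathrm R(n,n,n)=n^{\omega+o(1)}$. It is the same over $\mathbb R$ and $\mathbb C$, and $2\le\omega\le9/4$ (OpenAI, 2026; see also Pass, 2026). It is conjectured that $\omega=2$.

**Theorem B (Polynomial price of freezing).** *Let $n\ge1$, and let $(k,N)$ be either*

$$\big(\mathrm R(n,n,n),\ n^3/2\big)\qquad\text{or}\qquad\big(4^n,\ 6^n/2\big).$$

*For every append-only learner there is a stream of at most $k$ adapters in $\mathbb R^{3k\times k}$ on which it almost surely uses at least $N$ atoms. The stream has the form (1) with $c\le k$ and all $R_t=0$.*

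The second pair gives the exponent $\log_46>1.29$ by an elementary construction. The first gives more. Let $F(k)$ be the optimal worst-case expected number of atoms over streams of one-shot size at most $k$.

**Corollary 1 (The exponent).**

$$k^{4/3-o(1)}\ \le\ k^{3/\omega-o(1)}\ \le\ F(k)\ \le\ O(k^{3/2}\log k).$$

*If $\omega=2$, then $F(k)=k^{3/2+o(1)}$. Any learner with cost $O(k^{3/2-\delta})$ for some $\delta>0$ would prove $\omega\ge6/(3-2\delta)>2$.*

COLORS may also rewrite its private residuals. This does not evade Theorem B. After each adapter is repeated enough times, the same bound holds for the peak number of shared atoms plus total residual rank (Appendix D.4).

### 3.2 Small Adapters and Approximate Storage

We next compare against arbitrary rank-one dictionaries and let the learner commit to an approximation $\widehat D_t$ of each adapter.

**Theorem C (Separate adapters are worst-case optimal).** *Fix $r\ge1$, $\varepsilon\in[0,1)$ and $\eta>0$. For arbitrarily large $T$ and suitable $o,i$, there is a distribution on streams of $T$ Frobenius-orthonormal adapters of rank $r$ with the following properties.*

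1. *Each stream lies in the span of at most $(1+\eta)T$ atoms.*
2. *Every append-only learner with $\mathbb E\sum_t\|D_t-\widehat D_t\|_F^2\le\varepsilon^2T$ has $\mathbb E\,m\ge(1-\varepsilon^2-\eta)\,rT$.*

*In particular, for exact storage of adapters of rank at most $r$, the optimal competitive ratio against the smallest spanning set of atoms is exactly $r$.*

On these streams, hindsight needs about one atom per task. An exact append-only learner needs about $r$, the same as independent LoRAs.

## 4 Discussion and Limitations

No append-only rule can guarantee a dictionary of nearly one-shot size. Orthogonality of the hidden left vectors nevertheless limits the overhead to about $\sqrt k$, without any incoherence assumption.

The two exponents meet only if $\omega=2$. Unconditionally, the answer lies between $4/3$ and $3/2$. Theorem A bounds the number of atoms, and we do not claim that CORES runs in polynomial time. It also concerns exact storage, so noise is charged through the residual ranks. We leave open noisy versions and benchmarks with unrestricted residuals. The lower bounds apply to frozen rank-one atoms. They do not cover methods that discard and refit their basis, or that store dense mixing matrices.

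## A Appendix Organization

Appendix B reviews related work, Appendix C specifies the algorithm, and Appendix D contains the proofs.

## B Related Work

**Lifelong representation learning.** Balcan et al. (2015) and Cao et al. (2022) bound how often a new task can fall outside the current representation. For our problem, that style of counting gives $k^2$ atoms. Cao et al. obtain smaller representations by refining earlier features, which an append-only learner cannot do.

**Online matrix and tensor approximation.** Online PCA (Boutsidis et al., 2015) and consistent low-rank approximation (Woodruff & Zhou, 2026) use unrestricted basis vectors, for which exact storage has no online overhead. Rambhatla et al. (2020) recover CP factors online under a generative model, revising the factors as data arrive. We study fixed factors and worst-case streams.

**Sumset inequalities.** Proposition S2 adapts Petridis's (2012) proof of Plünnecke's inequality. Lecouvey (2011) transferred that proof to subspaces of algebras, and we use a dual version for spaces of matrices. Cores are an instance of the standard principal-partition construction for submodular functions. Our contribution is to use them to bound the candidate atoms and to schedule online consolidation.

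**Fast matrix multiplication.** The contrast between batch and online matrix-vector products underlies the conjecture of Henzinger et al. (2015). We do not assume that conjecture. Tensor blocks sharing one factor go back to Strassen (1987), and our $4^n$ example is built from the tensor in that work. Related structures appear in Cohn et al. (2005) and in the proofs of $\omega\le9/4$ (OpenAI, 2026; Li, 2026). Proposition S3 converts such structures into lower bounds for learners.

## C Implementation Details

Given a guess $K\ge1$, the levels are $\kappa=2^0,\dots,2^{J-1}$, where $J=\lceil\frac12\log_2K\rceil$. Each level keeps a subspace $E_\kappa\subseteq\mathbb R^o$, initially zero, with orthogonal projector $P_\kappa$. Let $V$ be the span of the atoms appended in the current run.

**Algorithm 1 (CORES with guess $K$).** When $D_t$ arrives:

1. For each level $\kappa$, let $Z$ be the $\kappa$-core of $L_t$. If $y(Z)-\dim E_\kappa>\kappa\sqrt K$, then *refresh*: set $E_\kappa=\operatorname{col}Z$, and append a maximal linearly independent family of rank-one matrices in $H(Z)$.
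2. For each level $\kappa$, append the fewest atoms that make $P_\kappa L_t\subseteq V$.
3. Append the fewest atoms that make $D_t\in V$, and store its coefficients.

Let $B(K)=K^{3/2}(\log_2K+6)$, and start with $K=1$. If a run is about to exceed $B(K)$ atoms, abandon it, double $K$, and start a new run on $D_1,\dots,D_t$. Earlier adapters are recovered from their stored coefficients. The atoms of abandoned runs remain in the dictionary, and earlier tasks keep their original coefficients.

Each step is a finite-dimensional semialgebraic problem, so it can be carried out by real quantifier elimination.

## D Formal Proofs and Theoretical Setup

### D.1 Standard Results

Learners are measurable functions of their inputs and random coins. Besides the facts about $\omega$ in Section 3.1, we use two external results.

**Semialgebraic selection** (van den Dries, 1998, Chapters 6–7). Let $M$ be a compact smooth semialgebraic manifold, and let $\Sigma\subseteq M\times\mathbb R^d$ be semialgebraic. If the projection of $\Sigma$ to $M$ has positive volume, then $\Sigma$ contains the graph of a $C^1$ map on a nonempty open subset of $M$. This combines definable choice with $C^1$ cell decomposition.

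**Thin matrix products** (Brockett & Dobkin, 1976). For fixed $r$, we have $\mathrm R(n,r,n)=n^2+o(n^2)$. This is used only for Theorem C.

### D.2 Cores and Candidate Spaces

Fix $\kappa>0$ and write $f(Z)=\kappa\dim Z-y(Z)$.

**Proposition S1 (Few tasks miss the core).** *Each $L_t$ has a unique largest maximizer $Z_t$ of $f$, and $Z_{t-1}\subseteq Z_t$. For every subspace $Z'\subseteq Z_t$,*

$$y(Z_t)-y(Z')\le\kappa(\dim Z_t-\dim Z'). \tag{4}$$

*At most $k/\kappa$ indices $t$ satisfy $D_t\notin Z_t+L_{t-1}$.*

*Proof of Proposition S1.* We have $\operatorname{col}(Z+Z')=\operatorname{col}Z+\operatorname{col}Z'$ and $\operatorname{col}(Z\cap Z')\subseteq\operatorname{col}Z\cap\operatorname{col}Z'$. Therefore

$$f(Z+Z')+f(Z\cap Z')\ge f(Z)+f(Z'). \tag{5}$$

The function $f$ takes finitely many values, so a maximizer exists. By (5), a sum of maximizers is a maximizer, so there is a unique largest one. Inequality (4) restates $f(Z_t)\ge f(Z')$.

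Since $f(Z_{t-1})\ge f(Z_{t-1}\cap Z_t)$, inequality (5) gives $f(Z_{t-1}+Z_t)\ge f(Z_t)$. Thus $Z_{t-1}\subseteq Z_t$.

For the count, define

$$g_t=\kappa\dim L_t-f(Z_t)=\min_{Z\subseteq L_t}\big[\kappa\dim(L_t/Z)+y(Z)\big].$$

Then $g_0=0$ and $g_t\le y(L_t)\le k$. Replacing $(L_t,Z)$ by $(L_{t-1},Z\cap L_{t-1})$ increases neither term in the bracket, so $g_{t-1}\le g_t$.

Suppose $D_t\notin Z_t+L_{t-1}$. Then $\dim L_t=\dim L_{t-1}+1$ and $Z_t\subseteq L_{t-1}$. The maximum of $f$ is therefore unchanged, and $g_t=g_{t-1}+\kappa$. This can happen at most $k/\kappa$ times. □

**Proposition S2 (Few independent candidates).** *If $Z$ is a $\kappa$-core, then $\dim H(Z)\le\kappa\,y(Z)$.*

*Proof of Proposition S2.* Let $e_1,\dots,e_i$ be the standard basis of $\mathbb R^i$. Define

$$\begin{aligned}
C_j&=\operatorname{span}\{De_l:\ D\in Z,\ l\le j\},\\
N_j&=\{D\in Z:\ De_j\in C_{j-1}\},\\
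H_j&=\{A\in H(Z):\ Ae_1=\dots=Ae_j=0\},
\end{aligned}$$

with $C_0=0$ and $H_0=H(Z)$. The map $D\mapsto De_j$ induces an isomorphism $Z/N_j\cong C_j/C_{j-1}$.

Take $A\in H_{j-1}$ and $D\in N_j$, and write $De_j=\sum_{l<j}D^{(l)}e_l$ with $D^{(l)}\in Z$. For every $x$, the symmetry of $A^\top D$ and of each $A^\top D^{(l)}$ gives

$$\langle Ae_j,Dx\rangle=\langle Ax,De_j\rangle=\sum_{l<j}\langle Ax,D^{(l)}e_l\rangle=\sum_{l<j}\langle Ae_l,D^{(l)}x\rangle=0.$$

So $Ae_j$ lies in $\operatorname{col}Z$ and is orthogonal to $\operatorname{col}N_j$. The map $A\mapsto Ae_j$ on $H_{j-1}$ has kernel $H_j$. Using (4),

$$\dim H_{j-1}-\dim H_j\le y(Z)-y(N_j)\le\kappa\dim(Z/N_j)=\kappa(\dim C_j-\dim C_{j-1}).$$

Sum over $j$, and use $H_i=0$ and $C_i=\operatorname{col}Z$. □

### D.3 Storage Analysis

*Proof of Theorem A.* Step 3 guarantees exact storage. We show that a run with $K\ge k$ appends at most $B(K)$ atoms. Fix a representation (1) of size $k$. Cores only grow, so $E_\kappa$ always lies in the column space of the current $\kappa$-core.

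*Cost of step 1.* Each refresh raises $\dim E_\kappa$ by more than $\kappa\sqrt K$, and $\dim E_\kappa\le K$. Level $\kappa$ therefore refreshes at most $\sqrt K/\kappa$ times. By Proposition S2, each refresh appends at most $\kappa K$ atoms. The total over all levels is at most $JK^{3/2}$.

*Cost of step 2.* After step 1, $V$ contains every $P_\kappa u_jv_j^\top$. Before the first refresh these matrices are zero. Afterwards, (3) shows that they are elements of rank at most one in the candidate space used at the latest refresh. Hence $P_\kappa D_s-P_\kappa R_s\in V$ for all $s$.

If level $\kappa$ did not refresh at time $t$, then $P_\kappa L_{t-1}\subseteq V$ already, and the step costs at most $\operatorname{rank}R_t$. If it did, the step costs at most $\sum_s\operatorname{rank}R_s\le K$. Since $J\le\sqrt K$, the total is at most

$$\sum_\kappa\big(K+K^{3/2}/\kappa\big)\le3K^{3/2}.$$

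*Cost of step 3.* Let $a_t$ be this cost at time $t$. We have $a_t\le\operatorname{rank}D_t\le K$. Also $a_t=0$ if $D_t\in L_{t-1}$, so at most $K$ of the $a_t$ are positive.

Suppose $D_t=D'+D''$, with $D'$ in the current $\kappa$-core $Z$ and $D''\in L_{t-1}\subseteq V$. Step 2 has placed $P_\kappa D'$ in $V$. The columns of $(I-P_\kappa)D'$ lie in $\operatorname{col}Z\cap E_\kappa^\perp$, which has dimension at most $\kappa\sqrt K$ after step 1. Thus $a_t\le\kappa\sqrt K$. By Proposition S1,

$$\#\{t:\ a_t>\kappa\sqrt K\}\le K/\kappa.$$

Because $a_t\le K\le2^J\sqrt K$, we have

$$a_t\le\sqrt K\,\mathbf 1[a_t>0]+\sum_\kappa\kappa\sqrt K\,\mathbf 1[a_t>\kappa\sqrt K].$$

Summing over $t$ gives $\sum_ta_t\le(J+1)K^{3/2}$.

*Total.* The run appends at most $(2J+4)K^{3/2}\le B(K)$ atoms, so it is never abandoned. All guesses are therefore powers of two below $2k$, and together their runs append at most

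$$\frac{(2k)^{3/2}}{1-2^{-3/2}}\,(\log_2k+7)\le5k^{3/2}(\log_2k+7)$$

atoms. □

### D.4 Lower Bounds for Exact Storage

Write $\odot$ for the coordinatewise product on $\mathbb R^k$. For subspaces, it denotes the span of all such products. Given subspaces $X,S_1,\dots,S_q\subseteq\mathbb R^k$, put $Y_p=\sum_{p'\le p}S_{p'}\odot X$. Call them a *staircase* if $\sum_p\dim S_p\le k$ and, for every $p$,

$$x\in X\ \text{ and }\ S_p\odot x\subseteq Y_{p-1}\quad\Longrightarrow\quad x=0. \tag{6}$$

**Proposition S3 (Staircases force new atoms).** *Let $U\in\mathbb R^{3k\times k}$ be uniformly random with orthonormal columns, and let $P_X$ be the orthogonal projector onto $X$. In phase $p=1,\dots,q$, present the adapters*

$$D_z=U\operatorname{diag}(z)P_X,$$

*with $z$ running through a fixed basis of $S_p$. For a staircase, every append-only learner almost surely uses at least $\frac12q\dim X$ atoms.*

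*Proof of Proposition S3.* Put $h=\dim X$ and $n_p=\dim S_p$. Let $m_p$ be the number of atoms held before phase $p$, and let $s_p$ be the number appended during it. We claim that almost surely

$$s_p\ge h-n_pm_p/k. \tag{7}$$

*Conditioning.* Condition on the learner's coins and on the restriction of $U$ to $Y_{p-1}$. These determine all earlier adapters, and hence the span $V$ of the $m_p$ atoms. The conditional law of $U$ is uniform on the compact manifold $M$ of isometries extending that restriction.

Inequality (7) is trivial if $s_p>k$. Fix $s\le k$, and suppose that $s$ new atoms suffice for a set of $U\in M$ of positive measure. It is enough to show that $s\ge h-n_pm_p/k$. By semialgebraic selection, on an open subset of $M$ we can write, for every basis vector $z$ of $S_p$,

$$U\operatorname{diag}(z)P_X=A_z+\sum_{l=1}^sc_{z,l}\,a_lb_l^\top,\qquad A_z\in V, \tag{8}$$

where $A_z,c_{z,l},a_l,b_l$ are $C^1$ functions of $U$.

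*Differentiation.* Fix $U$ in this open set and define

$$W=\big(\operatorname{col}U+\operatorname{span}\{a_1,\dots,a_s\}\big)^\perp,\qquad X'=X\cap\{b_1,\dots,b_s\}^\perp.$$

Then $\dim W\ge k$ and $\dim X'\ge h-s$. Let $\Xi:\mathbb R^k\to W$ be any linear map that vanishes on $Y_{p-1}$. The curve

$$\tau\mapsto(U+\tau\Xi)(I+\tau^2\Xi^\top\Xi)^{-1/2}$$

lies in $M$ and has derivative $\Xi$ at zero. Differentiate (8) along this curve, apply both sides to $x\in X'$, and project onto $W$. Each term from the sum vanishes, because it contains either $b_l^\top x=0$ or $P_Wa_l=0$. What remains is

$$\Xi(z\odot x)=P_W\dot A_zx\quad(x\in X'),\qquad\dot A_z\in V. \tag{9}$$

*Counting dimensions.* Let $r_z$ be the rank of the map $X'\to\mathbb R^k/Y_{p-1}$ given by $x\mapsto z\odot x$. As $\Xi$ varies, the maps $X'\to W$ on the left of (9) fill a space of dimension $r_z\dim W$. Those on the right lie in a fixed space of dimension at most $\dim V\le m_p$. Hence $r_z\le m_p/k$.

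By (6), the $n_p$ maps into $\mathbb R^k/Y_{p-1}$ have zero common kernel. Therefore

$$h-s\le\dim X'\le\sum_zr_z\le n_pm_p/k,$$

which proves (7). Summing (7) over the phases, with $m_p\le m$ and $\sum_pn_p\le k$, gives $m\ge qh-m$. □

*Proof of Theorem B.* The adapters of Proposition S3 satisfy $D_z=\sum_{l=1}^kz_l(Ue_l)(P_Xe_l)^\top$, so they have the required form. By Fubini's theorem, for each learner some fixed $U$ forces the bound almost surely. It remains to construct two staircases.

*From matrix multiplication.* Let $k=\mathrm R(n,n,n)$. There are linear maps $\alpha,\beta,\gamma:\mathbb R^{n\times n}\to\mathbb R^k$ with

$$\operatorname{tr}(ABC)=\langle\beta(B),\ \gamma(C)\odot\alpha(A)\rangle.$$

This identity forces $\alpha$ to be injective, so its image $X$ has dimension $n^2\le k$. For $p\le n$, let $S_p$ be the image under $\gamma$ of the matrices supported on row $p$. Then $\sum_p\dim S_p\le n^2\le k$.

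Let $B$ be supported on column $p$. If $C$ is supported on a row other than $p$, then $BC=0$. Hence $\beta(B)\perp Y_{p-1}$. Now suppose $S_p\odot\alpha(A)\subseteq Y_{p-1}$. Then $\operatorname{tr}(ABC)=0$ for all $B$ supported on column $p$ and all $C$ supported on row $p$. These products $BC$ include every rank-one matrix, so $A=0$. This is a staircase with $q\dim X=n^3$.

*An elementary staircase.* Let $G=\mathbf 1^\perp\subset\mathbb R^4$ and $X=G^{\otimes n}\subset\mathbb R^{4^n}$. For $I\subseteq[n]$, let $S_I$ be the tensor product with factor $G$ at the positions in $I$ and $\mathbb R\mathbf 1$ elsewhere. Then $\sum_I\dim S_I=4^n$. Order the subsets by nondecreasing size.

If $I'$ precedes $I$, choose $j\in I\setminus I'$. At position $j$, the space $S_{I'}\odot X$ has factor $G$, while $S_{I^c}$ has factor $\mathbb R\mathbf 1$. So $S_{I^c}$ is orthogonal to all the earlier product spaces. If $x\in X$ and $S_I\odot x$ lies in their sum, then $x\perp S_{I^c}\odot S_I=X$, and hence $x=0$. This is a staircase with $q\dim X=2^n3^n$. □

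*Proof of Corollary 1.* For given $k$, the largest $n$ with $\mathrm R(n,n,n)\le k$ is $k^{1/\omega-o(1)}$. Apply Theorem B with this $n$, use $\omega\le9/4$, and combine with Theorem A. □

**Rewritable residuals.** Suppose that a learner stores each task as a combination of frozen shared atoms plus a private residual, and may rewrite the coefficients and residuals. Present each adapter of Proposition S3 $\lceil N\rceil$ times, which leaves the one-shot size unchanged.

If the number of shared atoms plus the total residual rank always stays below $N$, then each block of copies ends with some copy having zero residual. That adapter is then in the span of the shared atoms. On this event the shared atoms alone solve the append-only problem with fewer than $N$ atoms. By the proof of Proposition S3, the event has probability zero.

### D.5 Lower Bound for Approximate Storage

*Proof of Theorem C.* Let $T=n^2$, $i=nr$ and $o\ge nr+rT/\eta$. Index the standard basis of $\mathbb R^i$ as $e_{a,b}$, with $a\le n$ and $b\le r$. Let $f_{p,b}$, with $p\le n$ and $b\le r$, be a uniformly random orthonormal family in $\mathbb R^o$. In phase $p$, present

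$$D_{a,p}=r^{-1/2}\sum_{b=1}^rf_{p,b}\,e_{a,b}^\top,\qquad a=1,\dots,n.$$

These matrices are orthonormal and have rank $r$. Up to scaling, their bilinear forms are the entries of the product of an $n\times r$ matrix and an $r\times n$ matrix. They therefore lie in the span of $\mathrm R(n,r,n)$ atoms, which is at most $(1+\eta)T$ for large $n$.

Let $W_p$ be the span of the left vectors of the atoms held before phase $p$. Let $Q_p$ project onto the orthogonal complement of the right vectors of the $s_p$ atoms appended during that phase. Then $(I-P_{W_p})\widehat D_{a,p}Q_p=0$, so

$$\|D_{a,p}-\widehat D_{a,p}\|_F^2\ge\|(I-P_{W_p})D_{a,p}Q_p\|_F^2\ge\|D_{a,p}Q_p\|_F^2-\|P_{W_p}D_{a,p}\|_F^2.$$

Since $\sum_aD_{a,p}^\top D_{a,p}=I/r$, we have $\sum_a\|D_{a,p}Q_p\|_F^2=\operatorname{tr}(Q_p)/r\ge n-s_p/r$. Consequently,

$$\sum_{a,p}\|D_{a,p}-\widehat D_{a,p}\|_F^2\ \ge\ T-\frac mr-\sum_{a,p}\|P_{W_p}D_{a,p}\|_F^2\ \mathbf 1[\dim W_p\le rT].$$

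Indeed, if $m\le rT$ then all the indicators equal one, and otherwise the right side is negative.

Condition on the learner's coins and the earlier phases. Each $f_{p,b}$ is then uniform on the unit sphere of a subspace of dimension at least $o-nr$. Each term of the last sum thus has expectation at most $rT/(o-nr)\le\eta$. Taking expectations gives $\varepsilon^2T\ge T-\mathbb E\,m/r-\eta T$, which is the stated bound.

Taking $\varepsilon=0$ and $\eta\to0$ shows that no competitive ratio below $r$ is possible. Conversely, append the singular-value atoms of each adapter that is outside the current span. This uses at most $r\dim L_T$ atoms, and every spanning dictionary has at least $\dim L_T$ atoms. The ratio $r$ is therefore attained. □
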